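# Optimal sample complexity of learning and testing quantum ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum ensemble is an unordered collection of $N$ weighted states. Each sample returns one state, with a label that only identifies repeated draws. We determine, up to universal constants, how many samples are needed to learn an ensemble, to estimate a Lipschitz ensemble average, and to test between two ensembles. The results hold for every $N$, dimension and rank, and for every sufficiently small error $\epsilon$. If the states have $m$ real parameters, learning to Wasserstein distance $\epsilon$ takes $\Theta\big(Nm/[\epsilon^2\log(e+\epsilon N^{1/m})]\big)$ samples. Testing between two known ensembles at distance $\epsilon$ takes $\Theta\big(N\min\{m,\log N\}^2/[\epsilon^2\log N]\big)$ samples in the worst case. For a small subsystem, the cost of determining a projected ensemble after measuring $n$ qubits is therefore $\Theta(2^n/n)$, even with coherent access to the unmeasured state. We also find when a promise of uniform weights reduces the cost of learning polynomially.

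---

Many quantum experiments produce an ensemble of states. Measuring part of a many-body system leaves the remainder in an outcome-dependent state, and the resulting projected ensemble is the subject of deep thermalization [1,2]. A quantum generative model is trained to reproduce an ensemble [3]. In both settings, one run delivers one copy of one state, with a label that the experimenter cannot choose. Anything beyond the average state must be inferred from labels that happen to repeat. This is the postselection problem.

Yao and Zhuang [4] formalized hypothesis testing under this label-invariant access. They obtained the optimal Bayes error and bounded its exponent. For uniform pure-state ensembles, they showed that the exponent equals $-\log(1-W_F)$, where $W_F$ is the Wasserstein distance with infidelity cost. They also raised the question of sample complexity at fixed error.

That question has been studied mainly for individual moments [5,6]. For estimating $W_F$ between uniform pure ensembles in fixed dimension, Yao, Li, Chen and Zhuang [5] proved an upper bound $O(N\log N)$. They also proved a lower bound $\Omega(N^{1-\gamma})$ once the dimension is large enough in terms of $\gamma$. For projected ensembles, lower bounds exponential in the number of measured qubits are known [7,8].

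Two neighboring problems are well understood. Learning a single rank-$r$ state in dimension $d$ takes $\Theta(dr/\epsilon^2)$ copies [9–11]. Learning a classical distribution up to relabeling takes $\Theta(N/\log N)$ samples at fixed accuracy [12,13], and related logarithmic savings occur for populations of coins [14,15].

In this work, we solve the ensemble problem in all of its parameters at once. We give matching upper and lower bounds for learning, estimation of averages, and binary testing. We then apply them to uniform ensembles, projected ensembles, and estimation of $W_F$.

*Ensembles, distances and tasks.—* Let $\mathcal S$ be the set of states of rank at most $r$ on $\mathbb C^d$, with $d\ge2$ and $1\le r\le d$. Its real dimension is
$$m=2dr-r^2-1=\Theta(dr).$$
An ensemble is an unordered collection $\mathcal E=\{(p_i,\rho_i)\}_{i=1}^N$ with $\rho_i\in\mathcal S$. With probability $p_i$, a sample consists of $\rho_i$ and its label. Labels are assigned by an unknown permutation, and arbitrary joint measurements are allowed. We permit repeated states and zero weights. By continuity, the lower bounds persist up to constants when these are excluded, as they are in Ref. [4].

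Write $\mathcal E(f)=\sum_ip_if(\rho_i)$. Let $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ be the trace distance. Let $B$ be the Bures distance, the least Euclidean distance between purifications, so that $T\le B\le\sqrt2$. For either cost, the Wasserstein distance is
$$W(\mathcal E,\mathcal E')=\min_{\text{couplings}}\mathbb E\,\mathrm{cost}(\rho,\rho')=\sup_{f\ 1\text{-Lipschitz}}|\mathcal E(f)-\mathcal E'(f)|.$$
All results hold for both costs, because we prove upper bounds for $W_B$ and lower bounds for $W_T$. For pure states, $W_T^2\le W_F\le W_T$.

We consider three sample complexities.

- $M_{\rm learn}$ is the least number of samples with which one can output, for every $\mathcal E$, an ensemble within distance $\epsilon$ of $\mathcal E$ with probability at least $2/3$.
- $M_{\rm avg}$ is the least number with which, for each given 1-Lipschitz $f$, one can estimate $\mathcal E(f)$ within $\epsilon$ for every $\mathcal E$ with probability at least $2/3$.
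- $M_{\rm test}$ is the least number for which every pair of known ensembles at distance at least $\epsilon$ has equal-prior Bayes error at most $1/3$.

Throughout, $0<\epsilon\le\epsilon_0$ for a universal constant $\epsilon_0$. The constants $c,C$ and those hidden in the theorems are universal.

*Learning an ensemble.—* Our main result is the following (see Appendices A–C for a proof).

**Theorem 1 (Optimal learning of quantum ensembles).** *For all $N,d,r$,*
$$M_{\rm learn}=\Theta\!\left(\frac{Nm}{\epsilon^2\log(e+\epsilon N^{1/m})}\right).\tag{1}$$

For $N=1$, this recovers optimal state tomography. For $N\le\epsilon^{-m}$, it shows that learning the states one by one is optimal. For $N\ge\epsilon^{-2m}$, the cost becomes $Nm^2/(\epsilon^2\log N)$, which is sublinear in $N$ but quadratic in $m$. At fixed dimension and accuracy, an ensemble can therefore be learned although almost none of its labels is ever observed.

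Both directions of the proof use coherent states. The random purification channel of Tang, Wright and Zhandry [16], applied to tomography in Ref. [17], turns copies of a mixed state into copies of a random pure state. A Poisson number of copies of a pure state is a phase-averaged coherent state [18]. Heterodyne detection thus converts the whole sample into $N$ vectors observed in Gaussian noise. In contrast to local asymptotic normality [19], this conversion is exact, even with far less than one sample per label. We remove part of the noise by kernel deconvolution [20–22].

For the lower bound, we place the coherent amplitudes on a randomly shifted lattice and show that no quantum measurement detects the shift. This adapts the lattice smoothing argument of Micciancio and Regev [23]. The use of Poisson sampling with unnormalized priors comes from classical property estimation [24].

*Ensemble averages and hypothesis testing.—* A single average saves a larger logarithm at high accuracy. At fixed accuracy, it can be as hard as the entire ensemble (see Appendices A–C for a proof).

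**Theorem 2 (Optimal estimation of Lipschitz averages).** *For all $N,d,r$,*
$$M_{\rm avg}=\Theta\!\left(\frac{Nm^2}{\epsilon^2(m+\log N)}\right).\tag{2}$$

We next turn to the testing problem of Ref. [4] (see Appendices A and D for a proof).

**Theorem 3 (Optimal testing between two ensembles).** *For all $N,d,r$, with $L=\log(eN)$,*
$$M_{\rm test}=\Theta\!\left(\frac{N\min\{m,L\}^2}{\epsilon^2L}\right).\tag{3}$$

At fixed accuracy, the cost rises from $N/\log N$ for qubits to $N\log N$ when $m\sim\log N$, and then stops growing with the dimension.

The lower bound needs two *fixed* ensembles, so we must compare two randomly permuted product states. Han and Niles-Weed [25] developed such comparisons for classical distributions using likelihood ratios and permanents. We use instead an exchange inequality for nonorthogonal pure states.

The lower bounds in Theorems 1–3 hold even if each sample is replaced by a copy of a purification $\sum_i\sqrt{p_i}\,|\psi_i\rangle|\text{label of }i\rangle$. The protocols for Theorems 1 and 2 only act jointly on samples that share a label. For these two tasks, neither coherent access to labels nor measurements across labels saves more than a constant factor in the worst case.

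*Uniform ensembles.—* The promise $p_i=1/N$ helps only for exponentially large $N$ (see Appendix E for a proof).

**Theorem 4 (Effect of uniform weights).** *There is a constant $c_*>0$ with the following properties for uniform ensembles.*

*(i) If $\log N\le c_*m/\epsilon$, then Eqs. (1)–(3) are unchanged.*

*(ii) If $\log N\ge c_*m/\epsilon$, then there are $t_1,t_2=\Theta(m/\epsilon)$ such that*
$$c\,t_1N^{1-1/t_1}\le M_{\rm avg}\le M_{\rm learn}\le C\,t_2N^{1-1/t_2}.$$

Part (i) shows how late the asymptotic regime of Ref. [4] can begin. There are uniform pure ensembles in dimension $O(\log N)$ whose error exponent is at least $\epsilon^2$, but whose Bayes error exceeds $1/3$ until $\Omega(N\log N/\epsilon^2)$ samples have been taken.

*Projected ensembles and distance estimation.—* We give two applications (see Appendix E for the proofs). Constants here may depend on the fixed accuracy.

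**Corollary 1 (Cost of postselection).** *At fixed accuracy $\epsilon\le\epsilon_0$, learning the projected ensemble on $n_A$ qubits, obtained by measuring $n_B$ qubits of an unknown pure state, takes*
$$\Theta\!\left(\frac{2^{n_B}4^{n_A}}{2^{n_A}+n_B}\right)$$
*copies of that state in the worst case.*

*There is also a universal $\epsilon_1>0$ such that, for fixed $\epsilon\le\epsilon_1/2$ and $d\le c_\epsilon\log N$, deciding whether a pure ensemble is within $\epsilon$ of the Haar ensemble or at least $\epsilon_1$ from it takes $\Theta(Nd^2/\log N)$ samples.*

**Corollary 2 (Estimating the Wasserstein distance).** *For $d\le\log N$, estimating $W_F$ between two unknown pure ensembles to a sufficiently small fixed error takes $\Theta(Nd^2/\log N)$ samples. For uniform ensembles and fixed $d$, $O(N^{1-c/d})$ samples suffice.*

The last statement improves the $O(N\log N)$ bound of Ref. [5] and matches the form of their lower bound.

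*Discussions.—* The three theorems on general ensembles determine worst-case sample costs. Structured ensembles can be much cheaper, as is known for those prepared by small circuits [8]. We have not optimized constants, and the classical processing in our learning protocol is not efficient in high dimension. It remains to determine the optimal costs without quantum memory, and the accuracy dependence of learning under the squared cost $W_F$.

## Appendix A: Proof of the upper bounds in Theorems 1–3

Put $D=dr$, so that $D/2\le m\le2D$. Identify $\mathbb C^d\otimes\mathbb C^r$ with $\mathbb C^D$ and with the $d\times r$ matrices, and write $|y|$ for the Euclidean norm. A nonzero $y$ defines the state $\rho[y]=yy^\dagger/|y|^2$. Coherent states are $|\alpha\rangle=e^{-|\alpha|^2/2}\bigoplus_n\alpha^{\otimes n}/\sqrt{n!}$.

For $f:\mathcal S\to\mathbb R$, let $\|f\|_{\rm L}$ be the larger of $\sup|f|$ and its Lipschitz constant for $B$. After subtracting a constant, every 1-Lipschitz function has $\|f\|_{\rm L}\le1$. Define $f^\sharp(y)=|y|^2f(\rho[y])$ and $f^\sharp(0)=0$. Since $B(\rho[y+w],\rho[y])\le2|w|/|y|$,
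$$|f^\sharp(y+w)-f^\sharp(y)|\le\|f\|_{\rm L}\big(4|y||w|+|w|^2\big).\tag{A1}$$

**Lemma 1 (Nets).** *For $0<\theta\le1$, a $\theta$-separated subset of $(\mathcal S,B)$ has at most $(12/\theta)^m$ points. At most $5^{2D}$ of them lie within $2\theta$ of any given state in $\mathcal S$.*

*Proof.* By the LQ decomposition, each state has a lower trapezoidal purification with real diagonal. These purifications lie on the unit sphere of a real space of dimension $m+1$, and separated states have separated purifications. Packing balls of radius $\theta/2$ into the shell with radii $1\pm\theta/2$ gives at most $2(m+1)(3/\theta)^m\le(12/\theta)^m$ points.

For the second claim, choose purifications within $2\theta$ of one fixed purification and compare volumes in $\mathbb R^{2D}$. ∎

We take a Poisson number of samples with mean $M$. Aborting above $100M$ samples costs at most $0.01$ in success probability.

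**Lemma 2 (Gaussian reduction).** *The samples can be measured to produce, up to order, the vectors*
$$Y_i=\alpha_i+Z_i,\qquad\alpha_i=\sqrt{Mp_i}\,\psi_i,\qquad i=1,\dots,N.$$
*Here $\psi_i$ is a random purification of $\rho_i$. The $Z_i$ are independent of each other and of the $\psi_i$, with density $\pi^{-D}e^{-|z|^2}$.*

*Proof.* The label counts are independent Poisson variables with means $Mp_i$. For each $n$, there is a channel sending $\rho^{\otimes n}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes n}$ for all $\rho\in\mathcal S$, where $\psi\in\mathbb C^D$ is a uniformly random purification (Ref. [16], stated as Theorem 1.1 of Ref. [17]).

Apply this channel to each label and embed the output in Fock space. Assign the vacuum to each unseen label. Since $\psi_i$ has a uniformly random phase, label $i$ is now in the state $\mathbb E\,|\alpha_i\rangle\langle\alpha_i|$. Heterodyne detection on $|\alpha\rangle$ has outcome density $\pi^{-D}e^{-|y-\alpha|^2}$. ∎

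From now on, expectations are conditional on the $\alpha_i$. Note that
$$\mathcal E(f)=\frac1M\sum_if^\sharp(\alpha_i),\qquad\sum_i|\alpha_i|^2=M,\qquad\sum_i|\alpha_i|\le\sqrt{NM}.\tag{A2}$$

**Lemma 3 (Linear estimators).** *Let $0<\theta\le1$.*

*(a) For $M=ND/\theta^2$, the data determine a linear functional $\mathcal L$ with $\mathbb E\sup_{\|f\|_{\rm L}\le1}|\mathcal L(f)-\mathcal E(f)|\le5\theta$.*

*(b) For $b\ge1$ and $M=C_0ND/(\theta b)^2$, they determine a linear functional $\mathcal L$ with*
$$|\mathbb E\mathcal L(f)-\mathcal E(f)|\le5\theta\|f\|_{\rm L},\qquad|\mathbb E\mathcal L(f)|\le4\sup|f|.$$
*Moreover, for every $K$-dimensional space $V$ of Lipschitz functions,*
$$\mathbb E\sup_{f\in V,\ \|f\|_{\rm L}\le1}|\mathcal L(f)-\mathbb E\mathcal L(f)|\le\theta e^{CDb^2}\sqrt{K/N}.\tag{A3}$$

*Proof.* For (a), take $\mathcal L(f)=M^{-1}\sum_if^\sharp(Y_i)$ and use (A1), (A2) and $\mathbb E|Z_i|^2=D$.

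For (b), fix a Schwartz probability density $k_0$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Define $\kappa_1$ by $\hat\kappa_1(\xi)=\hat k_0(\xi/b)e^{\xi^2/4}$. This transform and its first four derivatives have $L^1$ norms at most $e^{Cb^2}$. Hence $|\kappa_1(x)|\le e^{Cb^2}/(1+x^4)$.

The product $\kappa=\kappa_1^{\otimes2D}$ therefore satisfies $\int\kappa=1$ and $\int(1+|u|^2)|\kappa|\le e^{CDb^2}$. Its convolution with the noise density is the probability density $k(w)=\prod_jbk_0(bw_j)$. The second moment of $k$ is at most $h^2:=C_0D/b^2$, for a constant $C_0\ge1$. Set
$$\mathcal L(f)=\frac1M\sum_i\int f^\sharp(Y_i+u)\kappa(u)\,du,$$
so that
$$\mathbb E\mathcal L(f)=\frac1M\sum_i\int f^\sharp(\alpha_i+w)k(w)\,dw.$$
Since $Nh^2/M=\theta^2$, Eqs. (A1) and (A2) bound the bias by $(4\theta+\theta^2)\|f\|_{\rm L}$. Positivity of $k$ gives $|\mathbb E\mathcal L(f)|\le(1+\theta)^2\sup|f|$.

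Define independent elements of the dual space $V^*$ by
$$X_i(f)=\int[f^\sharp(Y_i+u)-f^\sharp(\alpha_i)]\kappa(u)\,du.$$
Equation (A1) gives $\mathbb E\|X_i\|^2\le e^{CDb^2}(1+|\alpha_i|^2)$. By John's theorem [26], the norm of $V^*$ is within a factor $\sqrt K$ of a Hilbert norm. Consequently,
$$\mathbb E\|\mathcal L-\mathbb E\mathcal L\|^2\le\frac K{M^2}\sum_i\mathbb E\|X_i\|^2\le Ke^{CDb^2}\frac{N+M}{M^2}.$$
Finally, $(N+M)/M^2\le2b^4\theta^2/N$, which proves (A3). ∎

**Upper bound in Theorem 2.** Take $\theta=c\epsilon$ and $b^2=\log N/(C_1m)$, with $C_1$ large. If $b\ge1$, use Lemma 3(b) with $V=\operatorname{span}\{f\}$. Otherwise use Lemma 3(a). The expected error is at most $6\theta$, and Markov's inequality finishes the proof. ∎

**Upper bound in Theorem 1.** Let $\sigma_1,\dots,\sigma_K$ be a maximal $\theta$-separated set. Define
$$w_j=(2\theta-B(\cdot,\sigma_j))_+,\qquad\phi_j=\frac{w_j}{\sum_lw_l},\qquad\tilde f=\sum_jf(\sigma_j)\phi_j.$$
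The denominator is at least $\theta$. For $\|f\|_{\rm L}\le1$, we have $|\tilde f-f|\le2\theta$.

We claim that $\|\tilde f\|_{\rm L}\le12\cdot5^{2D}$. If $B(\rho,\rho')\ge\theta$, then $|\tilde f(\rho)-\tilde f(\rho')|\le5B(\rho,\rho')$. Otherwise, write
$$\tilde f(\rho)-\tilde f(\rho')=\sum_j[f(\sigma_j)-f(\rho)][\phi_j(\rho)-\phi_j(\rho')].$$
Each contributing first factor is at most $3\theta$ in modulus. By Lemma 1, the moduli of the second factors sum to at most $4\cdot5^{2D}B(\rho,\rho')/\theta$. This proves the claim.

Apply Lemma 3(b) with $V=\operatorname{span}\{\phi_j\}$ to the decomposition
$$\mathcal L(\tilde f)-\mathcal E(f)=[\mathbb E\mathcal L(f)-\mathcal E(f)]+\mathbb E\mathcal L(\tilde f-f)+[\mathcal L(\tilde f)-\mathbb E\mathcal L(\tilde f)].$$
If $N\ge(12/\theta)^me^{C_1mb^2}$, the expected supremum over $\|f\|_{\rm L}\le1$ is at most $5\theta+8\theta+\theta$.

Output an ensemble $\hat{\mathcal E}$ that minimizes $\sup_{\|f\|_{\rm L}\le1}|\mathcal L(\tilde f)-\hat{\mathcal E}(f)|$ to within $\theta$. The triangle inequality gives $\mathbb E\,W_B(\mathcal E,\hat{\mathcal E})\le29\theta$.

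Choose $\theta=c\epsilon$ and $b^2=C_1^{-1}\log(\theta N^{1/m}/12)$ if this value is at least one. Otherwise, perform the same minimization with the functional of Lemma 3(a) applied to $f$. In both cases $M$ has the order in Eq. (1). For small $c$, the success probability exceeds $0.9$. ∎

**Upper bound in Theorem 3.** Two ensembles at distance at least $\epsilon$ differ by that amount on some 1-Lipschitz function. Theorem 2 therefore settles the case $m\le L$.

For $m>L$, we use the standard fidelity union bound [27]. Let $\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Fix any orderings $(p_i,\rho_i)$ and $(q_i,\sigma_i)$ of the two ensembles, and choose closest purifications $\psi_i,\psi_i'$. The corresponding classical-quantum states have
$$\mathsf F=1-\Delta^2/2,\qquad\Delta^2=\sum_i|\sqrt{p_i}\psi_i-\sqrt{q_i}\psi_i'|^2\le2.$$
Equation (A1) gives $\epsilon\le4\Delta+\Delta^2\le6\Delta$, so $\mathsf F\le e^{-\epsilon^2/72}$.

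Each hypothesis is a uniform mixture of $N!$ tensor powers. The function $\mathsf F$ is subadditive and homogeneous of degree $1/2$ in each argument, and the Bayes error is at most $\mathsf F/2$. The error is thus at most $\frac12N!\,e^{-M\epsilon^2/72}$, and $O(NL/\epsilon^2)$ samples suffice. ∎

## Appendix B: Hiding a lattice shift from quantum measurements

Let $\mathbb V$ be a real subspace of a finite-dimensional complex Hilbert space. In this appendix, $m\ge2$ denotes its real dimension. Its unit ball has volume $\omega_m\le(2\pi e/m)^{m/2}$. Fix a length $\ell>0$ and put $R=m/\ell$. A function has *bandwidth* $\beta$ if its Fourier transform is supported in $|\xi|\le\beta$.

**The lattice.** By the Minkowski–Hlawka theorem [28], there is a lattice $\Lambda^*\subset\mathbb V$ of covolume $\omega_mR^m$ with no nonzero vector shorter than $R$. Let $\Lambda=\{x:\langle\xi,x\rangle\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^*\}$, using the real inner product. Then
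$$\operatorname{covol}\Lambda=\frac{(2\pi)^m}{\omega_mR^m}\ge\omega_m(\ell/e)^m.\tag{B1}$$
A *random shift* $v$ is uniform on $\mathbb V/\Lambda$. The expected number of points of $v+\Lambda$ in a set $U$ is $\operatorname{vol}U/\operatorname{covol}\Lambda$.

Call $g$ *admissible* if it is a radial Schwartz probability density of bandwidth $R/2$ with $\int|x|^2g\le(31\ell)^2$. Define
$$\nu_v=\operatorname{covol}\Lambda\sum_{x\in v+\Lambda}g(x)\,\delta_x.$$
By Poisson summation, every $\nu_v$ is a probability measure. Its average over a random shift is $g(x)\,dx$.

**Lemma 4 (Hidden shift).** *Let $g=\varphi^2$ be admissible, where $\varphi$ is real, Schwartz and of bandwidth $R/4$. If $\lambda>0$ and $\Xi:=R^2/\lambda\ge200m$, then for every $\alpha_0$ and $v$,*
$$\left\|\int|\alpha_0+\sqrt\lambda x\rangle\langle\alpha_0+\sqrt\lambda x|\,\big(d\nu_v(x)-g(x)dx\big)\right\|_1\le e^{-\Xi/64}.$$

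*Proof.* Fix an operator with $\|O\|\le1$ and let $Q(x)=\langle\alpha_0+\sqrt\lambda x|O|\alpha_0+\sqrt\lambda x\rangle$. For a unit vector $u\in\mathbb V$, put $\alpha=\alpha_0+\sqrt\lambda x$ and $\beta=\sqrt\lambda u$. Write $\mathsf e(\alpha)=e^{|\alpha|^2/2}|\alpha\rangle$. The function $s\mapsto Q(x+su)$ has the entire extension
$$e^{-|\alpha|^2-2s\operatorname{Re}\langle\alpha|\beta\rangle-s^2\lambda}\,\langle\mathsf e(\alpha+\bar s\beta)|O|\mathsf e(\alpha+s\beta)\rangle.$$
By Cauchy–Schwarz, its modulus is at most $e^{\lambda(|s|^2-\operatorname{Re}s^2)}=e^{2\lambda(\operatorname{Im}s)^2}$.

The continuous periodic function $v\mapsto\int Q\,d\nu_v$ has Fourier coefficients $c_\xi=\int gQe^{-i\langle\xi,x\rangle}dx$ for $\xi\in\Lambda^*$. For $\xi\ne0$, take $u=\xi/|\xi|$ and shift the contour by $-iyu$, with $y>0$. This is allowed because $\varphi$ is entire and rapidly decreasing on horizontal strips.

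Plancherel's theorem gives $\int|\varphi(x-iyu)|^2dx\le e^{yR/2}$. Using $|\xi|\ge R$ and choosing $y=|\xi|/(8\lambda)$, we get
$$|c_\xi|\le e^{-y|\xi|/2+2\lambda y^2}=e^{-|\xi|^2/(32\lambda)}.$$
The points of $\Lambda^*$ are $R$-separated, so at most $(2k+3)^m\le5^{km}$ of them have length below $(k+1)R$. Hence
$$\sum_{\xi\ne0}|c_\xi|\le\sum_{k\ge1}\big(5^me^{-\Xi/32}\big)^k\le e^{-\Xi/64}.$$
Since $c_0=\int gQ$, taking the supremum over $O$ proves the lemma. ∎

**A basic admissible density.** The first Dirichlet eigenvalue of a ball of radius $R/8$ is at most that of its inscribed cube, which is $16\pi^2\ell^2<(13\ell)^2$. Approximate the radial ground state by a smooth radial function supported inside the ball, and take its normalized inverse Fourier transform $\varphi_0$. Then $\varphi_0$ has bandwidth $R/8$, and $g_0=\varphi_0^2$ satisfies $\int|x|^2g_0\le(13\ell)^2$. Lemma 4 applies to $g_0$.

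We need two modifications of $g_0$. Suppose a radial function $w\ge0$ is at least $w_*>0$ on $|x|\le26\ell$ and at most $w_*$ outside. That ball has $g_0$-mass at least $3/4$. The normalized product $g\propto g_0w$ therefore satisfies
$$g\le\frac{4w}{3w_*}g_0,\qquad\int|x|^2g\le(26\ell)^2+\tfrac43(13\ell)^2\le(31\ell)^2.\tag{B2}$$
Write $\operatorname{sinc}u=\sin u/u$. By the Paley–Wiener–Schwartz theorem, $\operatorname{sinc}(a|x|)$ has bandwidth $a$.

**A density with light tails.** For an integer $t\ge4m$, let
$$g_1\propto g_0\operatorname{sinc}^{2t}\!\big(R|x|/(8t)\big).$$
At $|x|=26\ell$, the argument of sinc is below one. Thus (B2) applies with $w_*\ge\operatorname{sinc}^{2t}(1)\ge e^{-t}$. The density $g_1$ satisfies the hypotheses of Lemma 4, and
$$g_1(x)\le2e^{-t}(\varrho/|x|)^{2t}g_0(x)\quad\text{for }|x|\ge\varrho:=8et/R.\tag{B3}$$

**A density for exact moments.** For small $\ell$ and $t=\lfloor R/24\rfloor$, let
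$$g_2\propto g_0\,h(|x|)^t,\qquad h(s)=(1+s^2)\operatorname{sinc}^2(3s).\tag{B4}$$
On $(0,\pi/3)$, we have $(\log h)'\le2s-6s<0$. Beyond $\pi/3$, we have $h\le1/9+1/\pi^2<1/4$. Hence (B2) applies, and $g_2$ is admissible.

## Appendix C: Proof of the lower bounds in Theorems 1 and 2

**A chart of the state space.** Let $\mathbb V$ consist of the $d\times r$ matrices whose top $r\times r$ block is Hermitian and traceless. Its real dimension is $m$. Define
$$A_x=\frac1{\sqrt r}\begin{pmatrix}I_r\\0\end{pmatrix}+x,\qquad\rho_x=\frac{A_xA_x^\dagger}{1+|x|^2}.$$
We use the norms $|x|_1=\|x\|_1/\sqrt r$ and $|x|_\infty=\sqrt r\,\|x\|_{\rm op}$, with unit balls $\mathbb B_1,\mathbb B_\infty\subset\mathbb V$. They satisfy $|x|_1\le|x|\le|x|_\infty$.

**Lemma 5 (Geometry of the chart).**

*(a) If $|x|_\infty,|y|_\infty\le1/10$, then $T(\rho_x,\rho_y)\ge|x-y|_1/4$.*

*(b) A uniform unit vector $u\in\mathbb V$ has $\mathbb E|u|_\infty\le C$. Moreover, $\operatorname{vol}\mathbb B_\infty\ge c^m\omega_m$ and $\operatorname{vol}\mathbb B_1\le C^m\omega_m$.*

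*Proof.* Let $z=x-y$ have top block $H$ and bottom block $X$. Then
$$(1+|x|^2)(\rho_x-\rho_y)=\frac1{\sqrt r}\begin{pmatrix}2H&X^\dagger\\X&0\end{pmatrix}+(xz^\dagger+zy^\dagger)-\operatorname{Tr}(xz^\dagger+zy^\dagger)\rho_y.$$
Taking the block-diagonal or off-diagonal part does not increase the trace norm. The first term therefore has trace norm at least $2\max\{\|H\|_1,\|X\|_1\}/\sqrt r\ge|z|_1$. Each remaining term has trace norm at most $|z|_1/5$. This proves (a).

A standard Gaussian vector $G\in\mathbb V$ is the orthogonal projection of a Gaussian $d\times r$ matrix with independent entries. Jensen's inequality and the usual operator-norm bound give $\mathbb E|G|_\infty\le C\sqrt{rd}$. Dividing by $\mathbb E|G|\ge c\sqrt m$ gives $\mathbb E|u|_\infty\le C$.

At least half of all directions thus have $|u|_\infty\le2C$, which bounds $\operatorname{vol}\mathbb B_\infty$ from below. The support function of $\mathbb B_1$ is at most $|u|_\infty$, so Urysohn's inequality [26] gives $(\operatorname{vol}\mathbb B_1/\omega_m)^{1/m}\le\mathbb E|u|_\infty$. ∎

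**Choice of scales.** Fix $\gamma=10^{-3}$ and set
$$\eta=10\epsilon,\qquad\ell=C_2\eta,\qquad\delta=C_2\ell,$$
where $C_2\ge2$ is large. Choose $\epsilon_0$ afterwards, so that in particular $\delta\le1/20$. Let $\mathcal C=\delta\,\mathbb B_\infty$. For $|a|_\infty\le1/20$, define the finite set
$$G(a,v)=\{\rho_{a+x}:x\in\mathcal C\cap(v+\Lambda)\}.$$
For every admissible $g$ and every state $\sigma$ on $\mathbb C^d$,
$$\int_{x\notin\mathcal C}(1+|a+x|^2)g(x)\,dx\le\gamma,\tag{C1}$$
$$\Pr_v\big[T(\sigma,G(a,v))<\eta\big]\le\gamma.\tag{C2}$$

For (C1), radial symmetry and Lemma 5(b) bound the integral by $C\ell/\delta+C\ell^2$. For (C2), Lemma 5(a) shows that $\{x\in\mathcal C:T(\sigma,\rho_{a+x})<\eta\}$ has $|\cdot|_1$-diameter at most $8\eta$. Its volume is at most $(C\eta)^m\omega_m$. By (B1), it meets $v+\Lambda$ with probability at most $(Ce\eta/\ell)^m\le\gamma$.

**Simulation from coherent states.** Given $y_1,\dots,y_N\in\mathbb V$, let $\mathcal E_y$ have states $\rho_{y_i}$ and weights proportional to $1+|y_i|^2$. Then
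$$p_i\le(1+|y_i|^2)/N.\tag{C3}$$
The product $\bigotimes_i|\sqrt\lambda A_{y_i}\rangle$ is a coherent state whose amplitude is proportional to the purification $\sum_iA_{y_i}\otimes|i\rangle$ of $\mathcal E_y$. Measuring the total photon number gives a Poisson number of copies of this purification, with mean at least $N\lambda$. Each copy yields one sample.

Suppose that
$$1\le M\le\gamma N\lambda/4.\tag{C4}$$
By Chebyshev's inequality, we obtain at least $M$ copies except with probability $\gamma$. Every $M$-sample protocol can thus be simulated on the coherent state, with an additional failure probability of at most $\gamma$.

**Lower bound in Theorem 1.** Put $S=\log(e+\epsilon N^{1/m})$ and use $g=g_0$. Choose a maximal set $a_1,\dots,a_K\in\frac1{20}\mathbb B_\infty$ that is $4\delta$-separated in $|\cdot|_1$. Lemma 5(b) gives $K\ge(c/\delta)^m$.

Divide the labels into $K$ possibly empty groups, each of size at most $n=\lceil N/K\rceil$. Then $\log n\le CmS$. Take $\Xi=C_3mS$, with $C_3\ge200$ large enough that $ne^{-\Xi/64}\le\gamma$. This gives
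$$\lambda=R^2/\Xi=\Theta\big(m/(\epsilon^2S)\big).$$
We show that learning is impossible under (C4).

Draw independent random shifts $v_1,\dots,v_K$. For each label $i$ in group $k$, draw $x_i\sim\nu_{v_k}$ independently and put $y_i=a_k+x_i$. Let $\hat{\mathcal E}$ be the output of the simulated learner.

By Lemma 5(a), the sets $\{\rho_{a_k+x}:x\in\mathcal C\}$ are at mutual trace distance at least $\delta/2\ge2\eta$. Let $u_k$ be the mass that $\hat{\mathcal E}$ gives to the open $\eta$-neighborhood of the $k$th set. Then $\sum_ku_k\le1$. Let $s_k$ be the fraction of this mass at distance less than $\eta$ from $G(a_k,v_k)$, with $s_k=0$ if $u_k=0$.

The variable $s_k\in[0,1]$ depends only on the output and on $v_k$. Replace the state of each label in group $k$ by its average over $g$. By Lemma 4, this changes $\mathbb Es_k$ by at most $\gamma$. After the replacement, the output is independent of $v_k$, so (C2) bounds the expectation by $\gamma$. Hence $\mathbb Es_k\le2\gamma$ in the original experiment, and
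$$\Pr[s_k>1/2]\le4\gamma.$$

Call a label $i$ in group $k$ *bad* if $x_i\notin\mathcal C$ or $s_k>1/2$. Labels with $x_i\in\mathcal C$ have weight at most $2/N$. By (C1) and (C3), the expected total weight of bad labels is at most $\gamma+8\gamma$. That weight is therefore at most $1/4$ with probability at least $1-36\gamma$.

On this event, $\mathcal E_y$ gives mass at least $3/4$ to $\bigcup_{k:s_k\le1/2}G(a_k,v_k)$. The output gives mass at most $\sum_ku_k/2\le1/2$ to the open $\eta$-neighborhood of that set. Thus $W_T(\mathcal E_y,\hat{\mathcal E})\ge\eta/4>\epsilon$. This contradicts a success probability of at least $2/3-\gamma$. ∎

**Lower bound in Theorem 2.** Let $g$ be admissible and draw independent shifts $v_0,v_1$. Define the 1-Lipschitz function $f=\min\{\eta,T(\cdot,G(0,v_1))\}$, with $f=\eta$ if the set is empty. Put
$$e_0=\int[\eta-f(\rho_x)](1+|x|^2)\,d\nu_{v_0},\qquad e_1=\int f(\rho_x)(1+|x|^2)\,d\nu_{v_1}.$$
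Equation (C2) gives $\mathbb Ee_0\le2\gamma\eta$, and (C1) gives $\mathbb Ee_1\le\gamma\eta$. Hence
$$\mathbb E(e_0+e_1)\le3\gamma\eta.\tag{C5}$$

Fix shifts with $e_0+e_1\le3\gamma\eta$, which also fixes $f$. Under hypothesis $h\in\{0,1\}$, draw the $y_i$ independently from $\nu_{v_h}$. By (C3) and Markov's inequality, except with probability $30\gamma$,
$$\mathcal E_y(f)\ge0.9\eta\ \text{ if }h=0,\qquad\mathcal E_y(f)\le0.1\eta\ \text{ if }h=1.\tag{C6}$$
Under (C4), an $\epsilon$-accurate estimator would therefore identify $h$ from the coherent state with probability at least $2/3-31\gamma$.

Now take $g=g_0$ and $\Xi=C(m+\log N)$. Lemma 4 shows that the two averaged states differ by at most $2Ne^{-\Xi/64}\le\gamma$ in trace norm, a contradiction. Since $\lambda=\Theta\big(m^2/[\epsilon^2(m+\log N)]\big)$, Eq. (2) follows. ∎

## Appendix D: Proof of the lower bound in Theorem 3

We replace the independent draws in the last proof by fixed multiplicities.

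In this appendix, a product of states, or of linear combinations of states, denotes their tensor product averaged over all permutations of the registers. This product is commutative and associative, and the trace norm is submultiplicative for it. In particular, $\sigma_1^{n_1}\cdots\sigma_K^{n_K}$ describes the indicated states in uniformly random order.

**Lemma 6 (Exchange inequality).** *If $\sigma,\tau$ are pure states with $\operatorname{Tr}(\sigma\tau)=q^2$ under ordinary operator multiplication, where $q>0$, then for $n\ge1$,*
$$\|(\sigma-\tau)\sigma^n\tau^n\|_1\le\frac4{q\sqrt n}.$$

*Proof.* Assume $q<1$, and choose state vectors with inner product $q$. For $S\subset[2n+1]$, let $\Phi_S$ be the product vector with $\sigma$ on $S$ and $\tau$ elsewhere. Then $\langle\Phi_S|\Phi_{S'}\rangle=q^{|S\triangle S'|}$. The Gram matrix is
$$\mathsf G=\begin{pmatrix}1&q\\q&1\end{pmatrix}^{\otimes(2n+1)}.$$
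The two states to be compared are the uniform mixtures over the levels $|S|=n$ and $|S|=n+1$. Each level has $\Omega=\binom{2n+1}n$ elements. Their root fidelity $\mathsf F$ is $\Omega^{-1}$ times the trace norm of the block of $\mathsf G$ between the levels.

Let $\mathsf U$ be the inclusion matrix from level $n$ to level $n+1$. It is the restriction of the spin raising operator. Decompose $(\mathbb C^2)^{\otimes(2n+1)}$ into irreducible spin representations, indexed by $j$ with multiplicity. In each one, both levels are one-dimensional, and $\mathsf U$ acts as a number $u_j>0$.

The matrix $\mathsf G$ is a positive multiple of $e^{\beta J_x}$ for some $\beta>0$. Since $J_x$ has nonnegative entries in the standard spin basis, the entry $g_j$ of $\mathsf G$ between the two levels is nonnegative. Thus $\mathsf F=\Omega^{-1}\sum_jg_j$. With ordinary matrix products,
$$\sum_jg_ju_j=\operatorname{Tr}(\mathsf{GU})=\Omega(n+1)q,$$
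$$\sum_jg_ju_j^3=\operatorname{Tr}(\mathsf{GUU}^\dagger\mathsf U)=\Omega(n+1)\big[(2n+1)q+n^2q^3\big].$$
For the last identity, count the $(n+1)^3$ up-down-up walks from a fixed $S$. Exactly $(n+1)(2n+1)$ of them end at a superset of $S$, and the others end at distance three.

Hölder's inequality gives $(\sum g_j)^2\ge(\sum g_ju_j)^3/\sum g_ju_j^3$. Therefore
$$\mathsf F^2\ge\frac{(n+1)^2q^2}{2n+1+n^2q^2}\ge1-\frac3{nq^2}.$$
The trace norm of the difference is at most $2\sqrt{1-\mathsf F^2}$. ∎

**Lemma 7 (Fixed multiplicities).** *Let $N$ be sufficiently large. Let $\sigma_1,\dots,\sigma_K$ be pure states with $K\le N^{0.01}$ and pairwise squared overlaps at least $N^{-0.01}$. Suppose that probability vectors $\mu_0,\mu_1$ satisfy*
$$\Big\|\sum_k[\mu_0(k)-\mu_1(k)]\,\sigma_k^{\otimes2}\Big\|_1\le N^{-2}.\tag{D1}$$
*Then there are nonnegative integer vectors $n^{(0)},n^{(1)}$, each with sum $N$, such that*
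$$\|n^{(h)}-N\mu_h\|_1\le CN^{0.91},\qquad\Big\|\prod_k\sigma_k^{n_k^{(0)}}-\prod_k\sigma_k^{n_k^{(1)}}\Big\|_1\le CN^{-0.01}.$$

*Proof.* Put $n=\lceil N^{0.9}\rceil$, $\Gamma=(\sigma_1\cdots\sigma_K)^n$ and $\Delta_k=\sigma_k-\sigma_1$. Lemma 6 gives
$$\|\Delta_k\Gamma\|_1\le\zeta:=4N^{-0.445}.$$
In the presence of $\Gamma^3$, each of up to three factors $\Delta_k$ therefore contributes a factor $\zeta$ to the norm.

Let $Z=\lceil N^{0.15}\rceil$ and $Z'=Z+K$. Write $t_{hk}$ for the fractional part of $Z\mu_h(k)$. Define the state $P_h$ as
$$\prod_k\sigma_k^{\lfloor Z\mu_h(k)\rfloor}(\sigma_1+t_{hk}\Delta_k),$$
padded with copies of $\sigma_1$ to $Z'$ registers. Write $P_h=\prod_{j=1}^{Z'}(\sigma_1+u_j)$, where each $u_j$ is some $\Delta_k$ times a number in $[0,1]$. Grouping terms by their first three factors $u_j$ gives
$$P_h=\sigma_1^{Z'}+\sigma_1^{Z'-1}E_1+\sigma_1^{Z'-2}E_2+\sum_{i<j<l}u_iu_ju_l\,\sigma_1^{l-3}\prod_{j'>l}(\sigma_1+u_{j'}),$$
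where
$$E_1=Z\sum_k\mu_h(k)\Delta_k,\qquad2E_2=E_1^2-Z\sum_k\mu_h(k)\Delta_k^2+\sum_kt_{hk}(1-t_{hk})\Delta_k^2.$$
By (D1) and its partial trace, both $\sum_k\mu_h(k)\Delta_k$ and $\sum_k\mu_h(k)\Delta_k^2$ change by at most $3N^{-2}$ in trace norm when $h$ changes. Hence
$$\|(P_0-P_1)\Gamma^3\|_1\le C(Z^2N^{-2}+K\zeta^2+Z^3\zeta^3)\le CN^{-0.88}.$$

Set $J=\lfloor(N-3nK)/Z'\rfloor\le N^{0.85}$. Replacing one block at a time gives
$$\|(P_0^J-P_1^J)\Gamma^3\|_1\le CN^{-0.03}.$$

The state $P_h^J$ is a mixture of monomials. For $k\ge2$, the exponent of $\sigma_k$ has mean $JZ\mu_h(k)$ and variance at most $J/4$. Change this exponent to $\lfloor JZ\mu_h(k)\rfloor$ by exchanges with $\sigma_1$. Each exchange costs at most $\zeta$ in the presence of $\Gamma$, so the total cost is at most $\zeta K(\sqrt J+1)\le CN^{-0.01}$.

Multiply the resulting monomial by $\Gamma^3$ and pad with $\sigma_1$ to $N$ registers. Its exponent vector differs from $N\mu_h$ by at most $C(nK+JK+Z')\le CN^{0.91}$. ∎

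**Completion of the proof.** For bounded $N$, take all states in each ensemble equal, with two pure states at trace distance $2\epsilon$. Testing then needs $\Omega(\epsilon^{-2})$ samples. Assume from now on that $N$ exceeds a large universal constant.

We may also assume $m\le c_4\log N$ for a small constant $c_4$. Indeed, start from $(d,r)=(2,1)$ and increase first $d$ and then $r$ in unit steps. The dimension $m$ at most doubles at each step. A larger state space therefore contains one with dimension between $\frac12c_4\log N$ and $c_4\log N$.

Use the density $g_1$ with $t=\lceil3\log N\rceil\ge4m$. By (B3), the mass outside the ball $|x|\le\varrho$ is at most $2N^{-3}$. By (B1), a random coset has on average at most $(8e^2t/m)^m\le N^{0.005}$ points in this ball, provided $c_4$ is small.

By (C5) and Markov's inequality, we can fix $v_0,v_1$ with the following three properties:

- $e_0+e_1\le12\gamma\eta$;
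- the masses of $\nu_{v_0}$ and $\nu_{v_1}$ outside the ball sum to at most $16N^{-3}$;
- the two cosets have a total of $K\le N^{0.01}$ points $x_1,\dots,x_K$ in the ball.

Let $\mu_h$ be $\nu_{v_h}$ conditioned on the ball. Put $\Xi=C_4\log N$ and $\lambda=R^2/\Xi$, and let $\sigma_k$ be the coherent state of amplitude $\sqrt\lambda A_{x_k}$. For large $C_4$, the pairwise squared overlaps are at least
$$e^{-4\lambda\varrho^2}=e^{-256e^2t^2/\Xi}\ge N^{-0.01}.$$
The states $\sigma_k^{\otimes2}$ form a coherent family of the kind in Lemma 4, with $2\lambda$ in place of $\lambda$. The left side of (D1) is therefore at most $2e^{-\Xi/128}+32N^{-3}\le N^{-2}$.

Apply Lemma 7, and let $\mathcal E_h$ be the ensemble $\mathcal E_y$ with $n_k^{(h)}$ labels at $x_k$. Since $\varrho\le C\log N$, Eq. (C3) gives
$$[\eta-\mathcal E_0(f)]+\mathcal E_1(f)\le13\gamma\eta+C\eta N^{-0.09}\log^2N\le\eta/2.$$
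Thus $W_T(\mathcal E_0,\mathcal E_1)\ge\eta/2>\epsilon$.

With uniformly permuted labels, the two coherent inputs are the monomials of Lemma 7. Under (C4), the Bayes error is at least $1/2-CN^{-0.01}-\gamma>1/3$. Since $N\lambda=\Theta\big(Nm^2/(\epsilon^2\log N)\big)$, Eq. (3) follows. ∎

## Appendix E: Proofs of Theorem 4 and the corollaries

We use one elementary estimate. Suppose that states are drawn independently from a distribution on $\mathcal S$ and given fixed weights $p_i$. Round them to a $\theta$-net and apply Cauchy–Schwarz to the errors in the cell masses. By Lemma 1, the distance to the underlying distribution satisfies
$$\mathbb E\,W_B\le2\theta+\Big[(12/\theta)^m\sum_ip_i^2\Big]^{1/2}.\tag{E1}$$
The same bound holds for equally weighted draws without replacement from a uniform ensemble, because the variances only decrease.

**Proof of Theorem 4(i).** Only the lower bounds need an argument. Use the same states as before, with $p_i=1/N$. Equation (C3) still holds, so all separation estimates are unchanged.

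If $c_*$ and then $\epsilon_0$ are small enough, each of the three constructions has $\lambda\ge C\log(eN)$ with $C$ as large as we wish. Count photons separately for each label. Except with probability $\gamma/2$, this supplies at least $\lambda/2$ copies of every state. Under (C4), $M$ uniform draws request no label more than $\lambda/2$ times, again except with probability $\gamma/2$. Both statements follow from Chernoff bounds and a union bound. The simulation therefore remains valid. ∎

**Proof of Theorem 4(ii).** For the lower bound, use $g_2$ in the construction leading to (C6), with uniform weights and $t=\lfloor R/24\rfloor=\Theta(m/\epsilon)$. By (B4),
$$g_2(x)\rho_x^{\otimes t}\propto g_0(x)\operatorname{sinc}^{2t}(3|x|)\,(A_xA_x^\dagger)^{\otimes t}.$$
Every matrix entry is Schwartz and has bandwidth $R/2$. Poisson summation shows that $\int\rho_x^{\otimes t}d\nu_v$ is independent of $v$. By partial trace, the same is true of all lower moments.

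The two hypotheses thus give identical states unless some label occurs at least $t_1=t+1$ times. That event has probability at most $N(eM/(t_1N))^{t_1}$, which is at most $\gamma$ for $M\le c\,t_1N^{1-1/t_1}$. Equation (C6) then rules out estimation.

For the upper bound, put $N_1=\lceil e^{c_*m/\epsilon}\rceil\le N$. By (E1), a uniformly random set of $N_1$ labels forms an ensemble within $\epsilon/2$ of $\mathcal E$ with probability at least $0.99$. The protocol of Theorem 1 learns this subensemble to accuracy $\epsilon/2$ from $O(N_1m/\epsilon)$ samples. With probability at least $0.99$, it uses no label more than $t_2=\lceil Cm/\epsilon\rceil$ times.

It therefore suffices to collect $t_2$ copies of each of $N_1$ random labels. Set
$$u=2(2N_1/N)^{1/t_2}\le CN^{-1/t_2}.$$
If $u\le1$, take a Poisson sample of mean $Nt_2u$. Each label independently receives at least $t_2$ copies with probability at least $(1-e^{-u})^{t_2}\ge2N_1/N$. With high probability, at least $N_1$ labels qualify. If $u>1$, a mean of $CNt_2$ gives the same conclusion, since $t_2\ge\log N_1$.

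Choose $N_1$ qualifying labels uniformly. By symmetry, they form a uniformly random subset. The total cost is $O(t_2N^{1-1/t_2})$. ∎

**Proof of Corollary 1.** The projected ensemble of $\sum_i\sqrt{p_i}|\psi_i\rangle|i\rangle$ is $\{(p_i,|\psi_i\rangle\langle\psi_i|)\}$. The first statement is Theorem 1 with $N=2^{n_B}$ and $m=2^{n_A+1}-2$, because the simulation in Appendix C supplies copies of this global state. The upper bound in the second statement also follows from Theorem 1.

For its lower bound, apply Appendix B to $\mathbb V=\mathbb C^d$, of real dimension $2d$, with $\ell=1$ and $\alpha_0=0$. Use $g_1$ with $t=Cd$ for a large integer $C$, so that $\varrho$ is a universal constant. Points $x_i$ now define pure states $x_i/|x_i|$ with weights proportional to $|x_i|^2$.

Cauchy–Schwarz in Fourier space gives $\sup g_1\le\omega_{2d}(R/(8\pi))^{2d}$. The ball $|x|\le1/10$ therefore has mass at most $(e/40)^{2d}\le\gamma$. Equation (B3) gives
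$$\int_{|x|>\varrho}|x|^2g_1\le10^{-6},\qquad\int|x|^4g_1\le C.$$
By Markov's inequality and (B1), there is a shift $v$ for which $\nu_v$ satisfies the small-ball and tail bounds with an extra factor four, and at most $C^d$ points of $v+\Lambda$ lie in $|x|\le\varrho$. For independent draws from either $g_1$ or $\nu_v$, we have $\sum_i|x_i|^2\ge N/200$ except with probability $8\gamma$.

Under $g_1$, the states are Haar distributed and independent of the weights. With probability at least $0.98$, $\sum_ip_i^2\le C/N$. By (E1), the ensemble is within $\epsilon$ of Haar with probability at least $0.97$ when $d\le c_\epsilon\log N$.

Under $\nu_v$, with probability at least $0.97$, at least half of the weight lies on $C^d$ states. A trace-distance ball of radius $s$ has Haar measure $s^{2(d-1)}$. For a small universal $s$, the balls around those states have total measure at most $1/4$. The distance from Haar is then at least $\epsilon_1:=s/4$.

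By Lemma 4 with $\Xi=C\log N$, the two coherent inputs differ by at most $\gamma$ in trace norm, and $\lambda=\Theta(d^2/\log N)$. They supply $cN\lambda$ samples with high probability. That many samples therefore cannot solve the problem. ∎

**Proof of Corollary 2.** For pure states, infidelity equals $T^2$, which is 2-Lipschitz in each argument. Hence $W_F$ is 2-Lipschitz in each ensemble with respect to $W_T$. Learning both ensembles gives the upper bounds, by Theorems 1 and 4.

Conversely, $W_F\ge W_T^2$. A tester can prepare samples of a known $\mathcal E_0$ and estimate its distance from the unknown ensemble. Accuracy $\epsilon^2/3$ then distinguishes $\mathcal E_0$ from any $\mathcal E_1$ with $W_T(\mathcal E_0,\mathcal E_1)\ge\epsilon$. Theorem 3 gives the lower bound. ∎
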